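\documentclass[11pt,fleqn]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\title[Alias-free estimation of CARMA processes]{Alias-free estimation of L\'evy-driven CARMA processes from non-equidistant observations: necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
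\allowdisplaybreaks
\begin{document}

\begin{abstract}
We determine which deterministic observation times permit the estimation of L\'evy-driven CARMA processes of all orders. First we show that a set of times of positive density causes aliasing if and only if it lies in finitely many cosets of a lattice. Then we consider an arbitrary sequence of grids with time horizon $T\to\infty$. Estimation at the rate $\sqrt T$ is possible if and only if the distances between observation times do not concentrate on finitely many arithmetic progressions. In that case a Whittle estimator, computed from the trapezoidal Fourier transform on any fixed frequency band, is asymptotically normal. The mesh need not tend to zero. Finally we give a necessary and sufficient condition for consistent estimation at any rate. The proofs rest on the theorems of Freiman and Szemer\'edi.
\end{abstract}
\maketitle

\section{Introduction}
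A principal attraction of the continuous time autoregressive moving average (CARMA) processes, whose L\'evy-driven version is due to Brockwell \cite{Br}, is that they can be fitted to irregularly spaced data. This goes back at least to Jones \cite{Jo} and is now routine in astronomy \cite{Ke}. On an equidistant grid, different CARMA models can have the same sampled covariances. This aliasing problem was analysed by Phillips \cite{Ph} and by Hansen and Sargent \cite{HS}. The estimation theory of Schlemm and Stelzer \cite{SS} and of Fasen-Hartmann and Mayer \cite{FM} excludes it by restricting the parameter space.

It has been known since Shapiro and Silverman \cite{ShS} that suitable \emph{random} sampling removes aliasing, see also Beutler \cite{Be} and Masry \cite{Ma}. Lii and Masry \cite{LM} built a Whittle-type estimator on this fact. For L\'evy-driven CARMA processes, Bosserhoff, Francisci and Stelzer \cite{BFS} recently proved its asymptotic normality when the gaps are independent with a bounded continuous density and the noise has $4+\delta$ moments. Identifiability and invertibility of the limiting Hessian are hypotheses of their theorem. In the opposite direction, Srivastava and Sengupta \cite{SrS} showed that no stationary sampling scheme with a minimal gap is alias-free for the class of all spectra.

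Less is known for \emph{deterministic} times. Robinson \cite{Ro} treated the first order model, and Bachoc \cite{Ba} studied Gaussian likelihood on a lattice with independent random perturbations. Our starting point is the paper of Fechner and Stelzer \cite{FS}. They proved that the trapezoidal approximation of the truncated Fourier transform is asymptotically normal if the number $N$ of observations and the mesh satisfy $Nh_{\max}^3\to0$. They proposed to base a Whittle estimator on it, in a regime where the mesh tends to zero. Behind this proposal lies the question of which grids allow a CARMA model to be estimated at all.

In the present paper we answer this question by three equivalences. A set of times of positive density confuses two CARMA spectra exactly when it is contained in a periodic discrete set (Theorem \ref{thm:id}). For an arbitrary sequence of grids, all CARMA models can be estimated at the rate $\sqrt T$ exactly when the observed lags do not concentrate on finitely many arithmetic progressions. A Whittle estimator of the kind proposed in \cite{FS} is then asymptotically normal (Theorem \ref{thm:rate}). For a fixed infinite grid, consistent estimation is equivalent to the divergence of certain explicit series (Theorem \ref{thm:cons}). Identifiability and non-degeneracy are conclusions of these theorems. They cover high-frequency grids without a rate condition, all non-periodic stationary ergodic sampling schemes, and grids such as the Fibonacci chain, whose lags form a discrete set.

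The main idea is as follows. The difference of two CARMA autocovariances is an exponential polynomial, so it has $O(R)$ zeros in $[0,R]$. A set of positive density which cannot separate the two models therefore has few distinct differences. By the theorems of Freiman and Szemer\'edi it contains a long arithmetic progression. An exponential polynomial which vanishes on a long progression vanishes on its infinite continuation, and this confines every other observation time to finitely many cosets. That sets with few differences contain long progressions is classical, see Ruzsa \cite{Ru}, and Freiman's theorem was applied to quasicrystals by Konieczny \cite{Ko}. We are not aware of an earlier application to aliasing. On the statistical side, we take from Sykulski et al.\ \cite{Sy} the idea of using the expected periodogram in Whittle's contrast. Our second estimator combines the binning of lags of Edelson and Krolik \cite{EK} with a multiscale criterion in the spirit of Davies and Kovac \cite{DK}.

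Section \ref{sec2} introduces the model and the grids. Section \ref{sec3} states the three theorems and proves them. Examples are collected in Section \ref{sec4}.

\subsection*{Notation}
We write $A^\top$, $\|A\|_F$ and $\|A\|_{op}$ for the transpose, the Frobenius norm and the operator norm of a matrix, and put $\dist(x,\emptyset)=\infty$. Arithmetic progressions have a positive common difference. The upper density of $S\subset\R$ is
$$d^*(S)=\limsup_{R\to\infty}R^{-1}\sup_x\#(S\cap[x,x+R]).$$
The positive constants $c,C$ may change from line to line. They do not depend on the grid, or on $n$ when a sequence of grids has been fixed.

\section{Preliminaries}\label{sec2}
Let $L$ be a two-sided L\'evy process. The first of the following assumptions is always in force.
\begin{assumption}\label{ass:2}
$\E L(1)=0$ and $\E L(1)^2=1$.
\end{assumption}
\begin{assumption}\label{ass:4}
$\E L(1)^4<\infty$.
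\end{assumption}
Call a real polynomial \emph{stable} if all its zeros have negative real part. Let $a(z)=z^p+a_1z^{p-1}+\dots+a_p$ be stable and let $b(z)=b_0+\dots+b_qz^q$ with $q<p$. The CARMA process is
$$Y(t)=\int_\R g(t-s)\,dL(s),\qquad g(u)=\mathbf b^\top e^{\mathbf Au}\mathbf e\,\mathbf 1_{[0,\infty)}(u).$$
Here $\mathbf A$ is the companion matrix of $a$, the vector $\mathbf b\in\R^p$ holds the coefficients of $b$, and $\mathbf e$ is the last unit vector. The scale of the noise is absorbed in $b$. The autocovariance and the spectral density are
\begin{equation}\label{eq:cov}
\gamma_Y(u)=\mathbf b^\top e^{\mathbf A|u|}\mathbf P\mathbf b=\int_\R e^{i\omega u}f_Y(\omega)\,d\omega,\qquad f_Y(\omega)=\frac1{2\pi}\frac{|b(i\omega)|^2}{|a(i\omega)|^2},
\end{equation}
where $\mathbf A\mathbf P+\mathbf P\mathbf A^\top+\mathbf e\mathbf e^\top=0$, see \cite{Br,FS}.

Let $\Theta_{p,q}$ be the open set of all $\theta=(a_1,\dots,a_p,b_0,\dots,b_q)$ for which $a$ and $b$ are stable and coprime and $b_q>0$. The corresponding functions in \eqref{eq:cov} are denoted by $\gamma_\theta$ and $f_\theta$. By uniqueness of the spectral factorisation, $\theta\mapsto\gamma_\theta$ is injective. By \eqref{eq:cov}, $\gamma_\theta(u)$ and each of its $\theta$-derivatives is bounded by $Ce^{-c|u|}$ on compact subsets of $\Theta_{p,q}$.

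Let $\cE$ be the algebra of real-valued \emph{exponential polynomials}
\begin{equation}\label{eq:F}
F(u)=\sum_kP_k(u)e^{\lambda_ku},\qquad u\in\R.
\end{equation}
The sum is finite, the $P_k$ are non-zero polynomials, and the $\lambda_k$ are distinct with $\Re\lambda_k<0$. On $[0,\infty)$ every CARMA autocovariance agrees with an element of $\cE$.

\begin{lemma}\label{lem:imm}
Let $\theta\in\Theta_{p,q}$ and $v\ne0$. Then $v^\top\nabla_\theta\log f_\theta$ is bounded on $\R$, and $v^\top\nabla_\theta\gamma_\theta$ agrees on $[0,\infty)$ with a non-zero element of $\cE$.
\end{lemma}
\begin{proof}
A dot denotes the derivative in the direction $v$. On $(0,\infty)$ we have $a(D)\gamma_\theta=0$, hence $a(D)^2\dot\gamma_\theta=0$, so $\dot\gamma_\theta\in\cE$ there. The derivative of $\log f_\theta(\omega)$ is $r(i\omega)+r(-i\omega)$, where $r=\dot b/b-\dot a/a$ is bounded at infinity and has poles only in the open left half-plane. If this derivative vanishes, then $r(z)=-r(-z)$ has no poles, so $r=0$. Since $a,b$ are coprime and $\deg\dot a<p$, we get $\dot a=\dot b=0$.
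\end{proof}

A \emph{grid} is a finite set $0=t_0<\dots<t_N=T$ with $T\ge1$. Its gaps are $h_j=t_j-t_{j-1}$ and its mesh is $h_{\max}=\max_jh_j$. Fix any $H>0$ and put
$$\bar h_j=\min\{h_j,H\},\qquad \bar h_0=\bar h_{N+1}=0,\qquad w_j=\tfrac12(\bar h_j+\bar h_{j+1}).$$
If $h_{\max}\le H$, these are the weights of the trapezoidal rule. The cap $H$ only serves to admit arbitrarily long gaps. The \emph{weight measure} on $\R$ and the \emph{lag measure} on $[0,\infty)$ are
$$\nu=\sum_jw_j\delta_{t_j},\qquad \mu=\sum_{i,j}w_iw_j\delta_{|t_i-t_j|}.$$
The intervals $[t_j-\bar h_j/2,t_j+\bar h_{j+1}/2]$ have lengths $w_j$ and do not overlap. Hence, for all intervals $J$ and all $x\ge0$,
\begin{equation}\label{eq:nu}
\nu(J)\le|J|+H,\qquad \nu(\R)\le T,\qquad \mu([x,x+1])\le2(1+H)\nu(\R).
\end{equation}
If $h_{\max}\le H$, every point of $[0,T]$ lies in the interval of a nearest grid point, and therefore
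\begin{equation}\label{eq:nulow}
\nu([t_j-\eta,t_j+\eta])\ge\eta/2,\qquad 0<\eta\le1.
\end{equation}

\begin{definition}\label{def}
A \emph{comb} is a non-empty finite union $\Pi=\bigcup_k(x_k+d_k\Z)$ with $x_k\in\R$, $d_k>0$. Put $\rho_\Pi(u)=e^{-u}\dist(u,\Pi)$. A sequence of grids with horizons $T_n\to\infty$ and lag measures $\mu_n$ is \emph{aperiodic} if
$$\liminf_{n\to\infty}\frac1{T_n}\int\rho_\Pi\,d\mu_n>0\qquad\text{for every comb }\Pi.$$
\end{definition}
The definition does not depend on $H$, because changing $H$ changes the weights by bounded factors. By \eqref{eq:nu}, every subsequence of $\mu_n/T_n$ has a vaguely convergent subsequence, and along it the integrals of continuous exponentially decaying functions converge. So aperiodicity means that no limit point of $\mu_n/T_n$ has its support in a comb.

With a comb we associate the non-zero function
\begin{equation}\label{eq:FPi}
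F_\Pi(u)=e^{-u}\prod_k\sin\frac{\pi(u-x_k)}{d_k}.
\end{equation}
It belongs to $\cE$ and satisfies $|F_\Pi|\le C\rho_\Pi$ on $[0,\infty)$.

\section{Identification and estimation on non-equidistant grids}\label{sec3}
\subsection{Main Results}
We begin with exact aliasing.

\begin{theorem}\label{thm:id}
Let $S\subset\R$ satisfy $d^*(S)>0$. There exist two CARMA processes with different spectral densities and the same covariances on $S$ if and only if $S\subset A+d\Z$ for some finite set $A$ and some $d>0$.
\end{theorem}

Next we consider an arbitrary sequence of grids with $T_n\to\infty$, suppressing $n$ in $t_j$ and $w_j$. The trapezoidal Fourier transform, the periodogram and its expectation under $\theta$ are
\begin{align*}
\mathcal T_n(\omega)&=\frac1{\sqrt{T_n}}\sum_jw_jY(t_j)e^{-i\omega t_j},\qquad I_n(\omega)=|\mathcal T_n(\omega)|^2,\\
\bar I_n(\omega,\theta)&=\frac1{T_n}\int\cos(\omega u)\gamma_\theta(u)\,\mu_n(du).
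\end{align*}
Fix a band $B=[\omega_1,\omega_2]$ with $0\le\omega_1<\omega_2<\infty$. The \emph{Whittle estimator} $\hat\theta_n$ is a measurable minimiser, over a compact set $\Theta\subset\Theta_{p,q}$, of
$$W_n(\theta)=\int_B\Big(\log\bar I_n(\omega,\theta)+\frac{I_n(\omega)}{\bar I_n(\omega,\theta)}\Big)d\omega.$$
With gradients taken in $\theta$ at the true value $\theta_0$, put
$$J_n=\int_B\nabla\log\bar I_n\,(\nabla\log\bar I_n)^\top d\omega,\quad K_n=T_n\operatorname{Cov}(\nabla W_n),\quad V_n=J_n^{-1}K_nJ_n^{-1}.$$

\begin{theorem}\label{thm:rate}
For any sequence of grids with $T_n\to\infty$ the following are equivalent.
\begin{enumerate}
\item[(i)] The sequence is aperiodic.
\item[(ii)] For all $p>q$ and all compact $\Theta\subset\Theta_{p,q}$ there are estimators $\tilde\theta_n$ such that $\sqrt{T_n}(\tilde\theta_n-\theta)$ is bounded in probability whenever $L$ is a Brownian motion and $f_Y=f_\theta$ with $\theta\in\operatorname{int}\Theta$.
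\item[(iii)] For all $p>q$, all compact $\Theta\subset\Theta_{p,q}$ and every band $B$ the following holds. If Assumption \ref{ass:4} is satisfied and $f_Y=f_{\theta_0}$ with $\theta_0\in\operatorname{int}\Theta$, then for large $n$ the matrix $V_n$ exists, its eigenvalues are bounded away from $0$ and $\infty$, and
$$V_n^{-1/2}\sqrt{T_n}\,(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N(0,\mathrm{Id}).$$
\end{enumerate}
Under {\rm(i)}, $\hat\theta_n$ is consistent even without Assumption \ref{ass:4}.
\end{theorem}
The set $\Theta$ may contain arbitrarily high resonance frequencies, and $B$ need not contain any of them.

A grid which is not aperiodic may still permit estimation at a slower rate. Let $0=t_0<t_1<\dots\to\infty$ be fixed and let the $n$-th grid be $\{t_0,\dots,t_n\}$. Then $\mu_n$ increases to the lag measure $\mu_\infty$ of the infinite grid.

\begin{theorem}\label{thm:cons}
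For any such infinite grid the following are equivalent.
\begin{enumerate}
\item[(i)] $\int F^2d\mu_\infty=\infty$ for every non-zero $F\in\cE$.
\item[(ii)] For all $p>q$ and all compact $\Theta\subset\Theta_{p,q}$, the parameter $\theta\in\Theta$ can be estimated consistently when $L$ is a Brownian motion.
\item[(iii)] There is a single sequence of estimators $\hat\gamma_n$ such that $\sup_u|\hat\gamma_n(u)-\gamma_Y(u)|\to0$ in probability for every CARMA process, of any orders, which satisfies Assumption \ref{ass:4}.
\end{enumerate}
If the gaps are bounded, these statements are also equivalent to
\begin{enumerate}
\item[(iv)] For every comb $\Pi$ and every $r\in\N$,
$$\sum_{i,j\ge0}w_iw_j\,e^{-r|t_i-t_j|}\dist(|t_i-t_j|,\Pi)^r=\infty.$$
\end{enumerate}
\end{theorem}

\subsection{Zeros of Exponential Polynomials and the Geometry of the Grid}
In this subsection $F\in\cE$ is fixed and non-zero. With the notation \eqref{eq:F}, put $m=1+\sum_k(1+\deg P_k)\ge2$ and, for $d>0$,
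$$G_d(x)=\sum_{k=0}^{m-1}F(x+kd)^2,\qquad Z_d=\{x\in\R:F=0\text{ on }x+d\Z\}.$$
The next lemma collects elementary facts familiar from the theory of linear recurrences.

\begin{lemma}\label{lem:exp}
\begin{enumerate}
\item[(a)] The number of zeros of $F$ in $[x,x+1]$ is bounded uniformly in $x$.
\item[(b)] $Z_d$ is the real zero set of $G_d$. It is a finite, possibly empty, union of cosets of $d\Z$. There are $\kappa,C\ge1$, depending on $F$ and $d$, such that
$$\min\{1,\dist(x,Z_d)\}^{\kappa}\le Ce^{C|x|}G_d(x),\qquad x\in\R.$$
\item[(c)] There is one comb $\Pi_F$ which contains $Z_d$ for all $d>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The translates of $F$ lie in a finite-dimensional space of entire functions. By Hurwitz's theorem, the number of zeros in the closed unit disc is locally bounded on the unit sphere of this space. By compactness it is bounded.

(b) The sequence $j\mapsto F(x+jd)$ satisfies the linear recurrence with characteristic polynomial $(z-1)\prod_k(z-e^{\lambda_kd})^{1+\deg P_k}$. So replacing $x$ by $x+d$ multiplies the vector $(F(x+kd))_{0\le k<m}$ by a fixed invertible matrix. This identifies $Z_d$ with the zero set of $G_d$ and gives $C^{-1}G_d(x)\le G_d(x+d)\le CG_d(x)$. The non-zero analytic function $G_d$ has finitely many zeros in $[0,d]$, each of finite order. This proves the inequality on $[0,d]$, and it extends to $\R$ by iteration.

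(c) Let $x\in Z_d$. Partition the indices $k$ into classes according to the value of $e^{\lambda_kd}$. The sequences $j\mapsto j^lz^j$ with distinct pairs $(l,z)$, $z\neq0$, are linearly independent. Hence for each class $\mathcal C$
\begin{equation}\label{eq:class}
\sum_{k\in\mathcal C}e^{\lambda_kx}P_k\equiv0.
\end{equation}
In particular each class has at least two elements. The differences $\lambda_k-\lambda_l$ within classes thus generate a non-trivial subgroup of $(2\pi i/d)\Z$, say $(2\pi i/d')\Z$ with $d'>0$. Since $e^{\lambda_kd'}$ is constant on each class, \eqref{eq:class} gives $x\in Z_{d'}$. The number $d'$ depends only on the partition, and there are finitely many partitions. Now apply (b).
\end{proof}

We use two theorems of additive combinatorics. \emph{Freiman's theorem} \cite[Chapter 5]{TV} states that a finite set $A\subset\R$ with $\#(A-A)\le K\#A$ is contained in a proper generalised arithmetic progression of rank at most $r(K)$ and size at most $C(K)\#A$. \emph{Szemer\'edi's theorem} \cite{Sz} states that a subset of $\{1,\dots,n\}$ with at least $\delta n$ elements contains an $m$-term progression once $n\ge n_0(m,\delta)$. Part (a) below is their well-known consequence, cf.\ \cite{Ru}.

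\begin{lemma}\label{lem:AP}
\begin{enumerate}
\item[(a)] There is $M_0(m,K)$ such that every finite $A\subset\R$ with $\#A\ge M_0(m,K)$ and $\#(A-A)\le K\#A$ contains an $m$-term progression.
\item[(b)] If $d^*(S)>0$ and $F(|s-t|)=0$ for all $s,t\in S$, then $S$ contains an $m$-term progression.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Split the generalised progression into ordinary progressions parallel to its longest side. They have at least $(\#A)^{1/r(K)}$ terms, and $A$ has density at least $1/C(K)$ in one of them. Apply Szemer\'edi's theorem.

(b) For some $\delta>0$ and arbitrarily large $R$ there is a set $A\subset S$ of diameter at most $R$ with $\#A=\lceil\delta R\rceil$. By Lemma \ref{lem:exp}(a), $\#(A-A)\le CR\le(C/\delta)\#A$. Apply (a).
\end{proof}

For statistical purposes we need two stable versions of this argument. The first concerns averages and holds for all grids.

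\begin{prop}\label{prop:av}
Suppose that $T_n\to\infty$ and $\mu_n/T_n\to\bar\mu$ vaguely. If $F$ vanishes on $\supp\bar\mu$, then $\supp\bar\mu\subset\Pi_F$.
\end{prop}
\begin{proof}
Let $\mathcal M$ be the set of measures $\xi$ on $\R$ with $\xi(J)\le|J|+H$ for all bounded open intervals $J$. It is compact and metrisable in the vague topology. Let $\xi_n=\nu_n(U_n+\cdot)$ with $U_n$ uniform on $[0,T_n]$. Along a subsequence, $\xi_n$ converges in law to a random element $\xi$ of $\mathcal M$. A fixed shift changes the law of $\xi_n$ by $O(1/T_n)$ in total variation, so $\xi$ is stationary.

For continuous, exponentially decaying $\phi\ge0$ define
\begin{equation}\label{eq:Psi}
\Psi_\phi(\xi)=\iint\max\{0,1-|x|\}\,\phi(|x-y|)\,\xi(dx)\xi(dy).
\end{equation}
This is a bounded continuous function on $\mathcal M$, and $\E\Psi_\phi(\xi_n)=T_n^{-1}\int\phi\,d\mu_n+O(1/T_n)$. Hence $\E\Psi_\phi(\xi)=\int\phi\,d\bar\mu$. Taking $\phi=F^2$ and using stationarity, we see that almost surely $F(|s-t|)=0$ for all $s,t\in\Xi:=\supp\xi$. The zeros of $F$ do not accumulate at $0$, so the points of $\Xi$ are separated by a deterministic positive distance.

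Let $\Xi'$ consist of those $s\in\Xi$ which are not the last term of an $m$-term progression in $\Xi$. It is a stationary point process and contains no $m$-term progression. By Lemma \ref{lem:AP}(b), $d^*(\Xi')=0$. Bounded convergence gives
$$\E\#(\Xi'\cap[0,1))=\lim_{R\to\infty}R^{-1}\E\#(\Xi'\cap[0,R))=0.$$
So $\Xi'$ is almost surely empty.

Thus for all $s\le t$ in $\Xi$ there is $d>0$ with $s-kd\in\Xi$ for $0\le k<m$. Then $G_d(t-s)=0$, and $t-s\in Z_d\subset\Pi_F$ by Lemma \ref{lem:exp}. Taking $\phi=\rho_{\Pi_F}$ yields $\int\rho_{\Pi_F}d\bar\mu=0$.
\end{proof}

The second version has a bounded error term in place of $o(T)$, but it needs bounded gaps.

\begin{prop}\label{prop:sum}
There are a comb $\Pi$ and constants $r\in\N$ and $C$, depending only on $F$ and $H$, such that every grid with $h_{\max}\le H$ satisfies
$$\int\rho_\Pi^r\,d\mu\le C\Big(1+\int F^2d\mu\Big).$$
\end{prop}
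\begin{proof}
For $M\in\N$ let $R=2HM$ and let $\Lambda$ be the set of zeros of $F$ in $(0,R+1]$. By Lemma \ref{lem:exp}(a), $2\#\Lambda+1\le KM$ with $K$ independent of $M$. Fix $M\ge\max\{2,M_0(m,K)\}$ and define the comb
$$\Pi=\Z\cup\bigcup_{d\in\Lambda}(Z_d-Z_d).$$
For grid points $s,t$ with $R\le s\le t$, let $\eps(s,t)$ be the maximum of $|F(y-x)|$ over grid points $x\le y$ in $[s-R,t]$.

\emph{Step 1.} We claim that there are constants $\kappa,C_1$ with
\begin{equation}\label{eq:key}
\dist(t-s,\Pi)^\kappa\le C_1e^{C_1(t-s)}\eps(s,t).
\end{equation}
For $k=1,\dots,M$ choose a grid point $x_k\in s-R+[(2k-2)H,(2k-1)H]$. Then $x_k\le s$, and $H\le x_l-x_k\le R$ for $k<l$. Since the zeros of $F$ have finite order, there are constants $C_0,\kappa_0\ge1$ such that
$$\min\{1,\dist(x_l-x_k,F^{-1}(0))\}\le\eta:=C_0\,\eps(s,t)^{1/\kappa_0},\qquad k<l.$$
Fix $0<\eta_0<\min\{1,H\}$ so that $3\eta_0$ is smaller than every non-zero value of $|z+z'-z''|$ with $z,z',z''\in\Lambda$. If $\eta\ge\eta_0$, then \eqref{eq:key} holds because its left side is at most $1$.

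Suppose that $\eta<\eta_0$. For $k<l$ choose $z_{kl}\in\Lambda$ within $\eta$ of $x_l-x_k$. The choice of $\eta_0$ forces the exact relations $z_{1k}+z_{kl}=z_{1l}$ for $1<k<l$. So $A=\{0,z_{12},\dots,z_{1M}\}$ has $M$ elements and all its positive differences lie in $\Lambda$. By Lemma \ref{lem:AP}(a) it contains a progression $z,z-d,\dots,z-(m-1)d$, and necessarily $d\in\Lambda$.

Put $x=x_1+z$. Each point $x-kd$ with $0\le k<m$ is within $\eta$ of some $x_l$. As $F$ is bounded and Lipschitz on $[-1,\infty)$, we get for $y\in\{s,t\}$
$$|F(y-x+kd)|\le\eps(s,t)+C\eta\le C\eta.$$
Moreover $|y-x|\le t-s+R+1$, and $d$ ranges over a finite set. So Lemma \ref{lem:exp}(b) gives a constant $\kappa_1$ with
$$\min\{1,\dist(y-x,Z_d)\}^{\kappa_1}\le Ce^{C(t-s)}\eta,\qquad y\in\{s,t\}.$$
Since $\Pi$ contains $\Z$ and $Z_d-Z_d$, the sum of these two minima is at least $\dist(t-s,\Pi)$. This proves \eqref{eq:key} with $\kappa=\kappa_0\kappa_1$.

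\emph{Step 2.} Take a pair of grid points at which $\eps=\eps(s,t)$ is attained. If $c$ is small and both points are moved by at most $c\eps\le1$, then $|F|$ at their distance stays at least $\eps/2$. By \eqref{eq:nulow},
$$\eps(s,t)^4\le C\iint_{[s-R-1,\,t+1]^2}F(|x-y|)^2\,\nu(dx)\nu(dy).$$
For an integer $r\ge\max\{4\kappa,4C_1+1\}$ we conclude from \eqref{eq:key} that
$$\rho_\Pi(t-s)^r\le Ce^{-(t-s)}\iint_{[s-R-1,\,t+1]^2}F(|x-y|)^2\,\nu(dx)\nu(dy).$$
Integrate with respect to $\nu(ds)\nu(dt)$ over $R\le s\le t$. If $s-R-1\le x\le t+1$, then $t-s\ge|s-x|+|t-x|-2(R+1)$. So by \eqref{eq:nu}, for fixed $(x,y)$ the integral of $e^{-(t-s)}$ over the relevant pairs $(s,t)$ is at most $C$. The result is at most $C\int F^2d\mu$. The pairs $s\le t$ with $s<R$ contribute at most $C$, again by \eqref{eq:nu}.
\end{proof}

\subsection{Construction of Aliases}
We now turn an exponential polynomial which is small at the observed lags into Gaussian models which are hard to distinguish. The bound must be uniform over grids with arbitrarily tight clusters.

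\begin{lemma}\label{lem:KL}
Let $F\in\cE$ be non-zero. There are $p\in\N$, $\eps_0>0$ and an even function $\psi\ne0$, vanishing at all non-negative zeros of $F$, such that
$$e^{-|u|}+\eps\psi(u)=\gamma_{\theta(\eps)}(u),\qquad0<\eps\le\eps_0,$$
for a continuous curve $\theta(\eps)\in\Theta_{p,p-1}$. On every grid, the corresponding Gaussian laws $\P_\eps$ of the observations have Kullback--Leibler divergence
$$\mathrm{KL}(\P_\eps,\P_{\eps'})\le C(\eps-\eps')^2\Big(1+\int F^2d\mu\Big).$$
\end{lemma}
\begin{proof}
After multiplying $F$ by $ce^{-u}$, we may assume that $|F|\le H$ on $[0,\infty)$ and that all $\Re\lambda_k<-1$. Put $\psi(u)=(1-e^{-|u|})^3F(|u|)^3$. Then $\psi\in C^2(\R)$ and
\begin{equation}\label{eq:psi}
|\psi^{(l)}(u)|\le C|F(|u|)|^{3-l},\qquad l=0,1,2.
\end{equation}
The Fourier transform $\hat\psi$ is a real even rational function without poles at $\pm i$, and $|\hat\psi(\omega)|\le C/(1+\omega^2)$. Choose $\eps_0$ so that
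\begin{equation}\label{eq:half}
\eps_0|\hat\psi(\omega)|\le\frac12\cdot\frac2{1+\omega^2}.
\end{equation}
For $0<\eps\le\eps_0$ the rational function $2/(1+\omega^2)+\eps\hat\psi(\omega)$ is even, positive and of exact order $\omega^{-2}$. Its poles and their multiplicities do not depend on $\eps$. Spectral factorisation gives $\theta(\eps)$, which is continuous because the roots of the numerator are.

For $j\ge1$ put $v_j=1-e^{-2h_j}\ge c\bar h_j$ and
\begin{equation}\label{eq:ell}
\ell_j(G)=G(t_j)-e^{-h_j}G(t_{j-1})=\int_{t_{j-1}}^{t_j}e^{-(t_j-x)}(G+G')(x)\,dx,
\end{equation}
the second form being valid for $G\in C^1$. Let $\ell_0(G)=G(0)$ and $v_0=1$. The variables $\ell_j(Y)/\sqrt{v_j}$ are an invertible linear transform of the data, and they are orthonormal for the covariance $e^{-|u|}$. Under $\P_\eps$ their covariance matrix is $\mathrm{Id}+\eps D$, where
$$D_{ij}=(v_iv_j)^{-1/2}\,\ell_i^x\ell_j^y\psi(x-y)$$
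and the superscripts indicate the variables acted on. By \eqref{eq:half}, $\eps_0\|D\|_{op}\le1/2$. Let $\delta_k$ be the eigenvalues of $D$ and $x_k=(1+\eps\delta_k)/(1+\eps'\delta_k)\in[1/3,3]$. Then
$$\mathrm{KL}(\P_\eps,\P_{\eps'})=\frac12\sum_k(x_k-1-\log x_k)\le C(\eps-\eps')^2\|D\|_F^2.$$
We have $D_{00}=0$. By \eqref{eq:ell} and the Cauchy--Schwarz inequality, $\sum_{j\ge1}D_{0j}^2\le\frac12\int_0^\infty(\psi+\psi')^2du$.

Let $i,j\ge1$, and let $\varrho\le H$ be the largest of the four values $|F(|x-y|)|$ with $x\in\{t_{i-1},t_i\}$ and $y\in\{t_{j-1},t_j\}$. If $\varrho=0$, then $D_{ij}=0$. Otherwise we choose a form of $\ell_i$ in \eqref{eq:ell} as follows. If $h_i>\varrho$ we use the first form, whose total mass is at most $2\le2\bar h_i/\varrho$. If $h_i\le\varrho$ we use the second, which has mass at most $\bar h_i$ and costs one derivative. We treat $\ell_j$ likewise.

Suppose the second form is used $l\in\{0,1,2\}$ times. Every argument $x-y$ that occurs is within $2\varrho$ of one of the four corner values, so $|F(|x-y|)|\le C\varrho$. By \eqref{eq:psi},
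$$|\ell_i^x\ell_j^y\psi(x-y)|\le C\bar h_i\bar h_j\,\varrho^{-(2-l)}\varrho^{3-l}=C\bar h_i\bar h_j\varrho.$$
Hence $D_{ij}^2\le C\bar h_i\bar h_j\varrho^2$. Since $\bar h_i\le2\min\{w_{i-1},w_i\}$, summation gives $\sum_{i,j\ge1}D_{ij}^2\le C\int F^2d\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
If $S\subset A+d\Z$, all distances in $S$ lie in the comb $\Pi=A-A+d\Z$. Lemma \ref{lem:KL} applied to $F_\Pi$ gives different CARMA autocovariances which agree at these distances.

Conversely, suppose two different autocovariances agree on $S-S$. Their difference is given on $[0,\infty)$ by a non-zero $F\in\cE$. By Lemma \ref{lem:AP}(b), $S$ contains a progression $x,x-d,\dots,x-(m-1)d$. Let $t\in S$. If $t\ge x$, then $G_d(t-x)=0$, so $t\in x+Z_d$. If $t\le x-(m-1)d$, then $G_d(x-(m-1)d-t)=0$, so $t\in x-Z_d$. For the remaining $t$, the number $x-t$ is one of the finitely many zeros of $F$ in $[0,(m-1)d]$. By Lemma \ref{lem:exp}(b), $S$ meets only finitely many cosets of $d\Z$.
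\end{proof}

\subsection{Limit Behaviour of the Whittle Estimator}
Fix $\alpha>0$ with $|g(u)|\le Ce^{-2\alpha u}$. For a kernel $k$ put $\|k\|_*=\sup_ue^{\alpha|u|}|k(u)|$ and $Y_k(t)=\int k(t-s)\,dL(s)$. For a real function $\phi$ on $[0,\infty)$ define
$$Q(\phi;k_1,k_2)=\sum_{i,j}w_iw_j\phi(|t_i-t_j|)\big(Y_{k_1}(t_i)Y_{k_2}(t_j)-\E Y_{k_1}(t_i)Y_{k_2}(t_j)\big)$$
and $Q(\phi)=Q(\phi;g,g)$. We write $[\phi]$ for the matrix with entries $\sqrt{w_iw_j}\,\phi(|t_i-t_j|)$. Note that $\tr([\phi_1][\phi_2])=\int\phi_1\phi_2\,d\mu$.

\begin{lemma}\label{lem:var}
Under Assumption \ref{ass:4}, on every grid,
\begin{align*}
\E Q(\phi;k_1,k_2)^2&\le C\|k_1\|_*^2\|k_2\|_*^2\int\phi^2d\mu,\\
\E Q(\phi)^2&\ge2\big\|[\gamma_Y]^{1/2}[\phi][\gamma_Y]^{1/2}\big\|_F^2.
\end{align*}
\end{lemma}
\begin{proof}
Let $\gamma$ be the autocovariance of $Y_k$. The fourth cumulant $\kappa_4$ of $L(1)$ is the fourth moment of the L\'evy measure, so $\kappa_4\ge0$. The fourth moment formula for integrals with respect to $L$ gives
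\begin{align*}
\E Q(\phi;k,k)^2={}&2\big\|[\gamma]^{1/2}[\phi][\gamma]^{1/2}\big\|_F^2\\
&+\kappa_4\int\Big(\sum_{i,j}w_iw_j\phi(|t_i-t_j|)k(t_i-s)k(t_j-s)\Big)^2ds.
\end{align*}
This proves the lower bound. Since $Q$ is symmetric and bilinear in the kernels, by polarisation and scaling it suffices to prove the upper bound for $k_1=k_2=k$ with $\|k\|_*\le1$.

By Schur's test and \eqref{eq:nu}, $\|[\gamma]\|_{op}\le\max_i\sum_jw_j|\gamma(t_i-t_j)|\le C$. This bounds the first term. Also $\sum_iw_i|k(t_i-s)|\le C$. By the Cauchy--Schwarz inequality the second term is therefore at most
$$C\sum_{i,j}w_iw_j\phi(|t_i-t_j|)^2\int|k(t_i-s)k(t_j-s)|\,ds\le C\int\phi^2d\mu.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Clearly (iii) implies (ii).

\emph{{\rm(ii)} implies {\rm(i)}.} Suppose (i) fails. By \eqref{eq:FPi} there is a comb $\Pi$ with $\int F_\Pi^2d\mu_n=o(T_n)$ along a subsequence, to which we pass. Apply Lemma \ref{lem:KL} to $F_\Pi$. Choose a compact $\Theta$ whose interior contains $\theta(\eps)$ for all $\eps\in[\eps_0/2,\eps_0]$, and a lag $u_0\ge0$ with $\psi(u_0)\ne0$. We may assume that the estimators in (ii) take values in $\Theta$. Then
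$$\tilde\eps_n=\frac{\gamma_{\tilde\theta_n}(u_0)-e^{-u_0}}{\psi(u_0)}$$
is $\sqrt{T_n}$-consistent for each such $\eps$. So for some $M\in\N$ the Borel set
$$E=\big\{\eps\in[\eps_0/2,\eps_0]:\ \P_\eps(\sqrt{T_n}|\tilde\eps_n-\eps|>M)\le1/4\text{ for all }n\ge M\big\}$$
has positive Lebesgue measure. By Steinhaus' theorem $E-E$ contains a neighbourhood of $0$. For large $n$ there are thus $\eps_n,\eps_n'\in E$ at distance $3M/\sqrt{T_n}$. The event $\{\sqrt{T_n}|\tilde\eps_n-\eps_n|\le M\}$ has probability at least $3/4$ under $\eps_n$ and at most $1/4$ under $\eps'_n$. But $\mathrm{KL}(\P_{\eps_n},\P_{\eps'_n})\to0$ by Lemma \ref{lem:KL}, contradicting Pinsker's inequality.

\emph{{\rm(i)} implies {\rm(iii)}.} It suffices to show that every subsequence has a further subsequence along which the assertions hold. So we assume that $\mu_n/T_n\to\bar\mu$ vaguely, and we write $T=T_n$.

\emph{Step 1: the expected periodogram.} By \eqref{eq:nu}, each partial derivative of $\bar I_n$ in $(\omega,\theta)$ is bounded uniformly in $n$ near $B\times\Theta$. Hence $\bar I_n$ and its derivatives converge uniformly on $B\times\Theta$ to
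$$\bar I(\omega,\theta)=\int\cos(\omega u)\gamma_\theta(u)\,\bar\mu(du)$$
and its derivatives. Aperiodicity and \eqref{eq:nu} give $\nu_n(\R)\ge cT$ for large $n$. If $|\lambda-\omega|\le1/T$, then $|\sum_jw_je^{i(\lambda-\omega)t_j}|\ge\nu_n(\R)\cos1$. Since $f_\theta$ is positive and continuous,
$$\bar I_n(\omega,\theta)=\frac1T\int f_\theta(\lambda)\Big|\sum_jw_je^{i(\lambda-\omega)t_j}\Big|^2d\lambda\ge c\qquad\text{on }B\times\Theta.$$

\emph{Step 2: identifiability.} Let $F\in\cE$ satisfy $\int\cos(\omega u)F(u)\,\bar\mu(du)=0$ for $\omega\in B$. The left side is analytic in a strip around the real axis, so it vanishes on $\R$. Thus the signed measure $F\bar\mu$ is zero and $F$ vanishes on $\supp\bar\mu$. By Proposition \ref{prop:av} and (i), $F=0$.

Applying this to $\gamma_\theta-\gamma_{\theta_0}$ shows that $\bar I(\cdot,\theta)\ne\bar I(\cdot,\theta_0)$ on $B$ for $\theta\ne\theta_0$. Since $x-1-\log x>0$ for $x\ne1$, the function
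$$W(\theta)=\int_B\Big(\log\bar I(\omega,\theta)+\frac{\bar I(\omega,\theta_0)}{\bar I(\omega,\theta)}\Big)d\omega$$
has its unique minimum at $\theta_0$. Its Hessian there is $J=\lim J_n$. Applying the same fact to the functions in Lemma \ref{lem:imm} shows that $J$ is positive definite.

\emph{Step 3: consistency.} For $\omega\in B$ we have
$$X_n(\omega):=\int_{\omega_1}^\omega\big(I_n(\lambda)-\bar I_n(\lambda,\theta_0)\big)d\lambda=\frac1T\,Q\Big(\frac{\sin\omega u-\sin\omega_1u}{u}\Big).$$
The argument of $Q$ is bounded by $C/(1+u)$. So Lemma \ref{lem:var} and \eqref{eq:nu} give $\E X_n(\omega)^2\le C/T$. Integration by parts yields
\begin{equation}\label{eq:unif}
\sup_{\|k\|_{C^1(B)}\le1}\Big|\int_Bk\,\big(I_n-\bar I_n(\cdot,\theta_0)\big)d\omega\Big|\le|X_n(\omega_2)|+\int_B|X_n|\,d\omega\xrightarrow{\P}0.
\end{equation}
Take for $k$ the function $1/\bar I_n(\cdot,\theta)$ and its $\theta$-derivatives. By Step 1, $W_n$ and its first two derivatives converge in probability, uniformly on $\Theta$, to those of $W$. By Step 2, $\hat\theta_n\to\theta_0$ in probability. Taylor's formula gives, with probability tending to one,
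\begin{equation}\label{eq:taylor}
\sqrt T(\hat\theta_n-\theta_0)=-(J+o_\P(1))^{-1}\sqrt T\,\nabla W_n(\theta_0).
\end{equation}

Without Assumption \ref{ass:4}, write $L=L'+L''$, where $L''$ is the compensated sum of the jumps exceeding a large level in modulus. Then $L'$ has all moments, and $\delta^2=\E L''(1)^2$ is as small as we wish. The periodogram $I_n'$ belonging to $L'$ has mean $(1-\delta^2)\bar I_n(\cdot,\theta_0)$, and $\E|I_n-I'_n|\le C\delta$. So the supremum in \eqref{eq:unif} still tends to zero in probability, and $\hat\theta_n$ is still consistent.

\emph{Step 4: the variance of the score.} Let $v$ be a unit vector, and let a dot denote the derivative at $\theta_0$ in the direction $v$. Then
$$\sqrt T\,v^\top\nabla W_n(\theta_0)=-\frac{Q(\phi_n)}{\sqrt T},\qquad\phi_n(u)=\int_B\frac{v^\top\nabla\bar I_n(\omega,\theta_0)}{\bar I_n(\omega,\theta_0)^2}\cos(\omega u)\,d\omega.$$
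Integration by parts gives $|\phi_n(u)|\le C/(1+u)$. Hence $\|[\phi_n]\|_F^2\le CT$, and $K_n$ is bounded by Lemma \ref{lem:var}.

For a lower bound put
$$\Gamma=[\gamma_Y],\qquad \mathbf M=\Gamma^{1/2}[\phi_n]\Gamma^{1/2},\qquad\mathbf R=\Gamma^{-1/2}[\dot\gamma]\Gamma^{-1/2}.$$
The matrix $\Gamma$ is positive definite because $f_Y>0$. By Lemma \ref{lem:imm}, $|\dot f|\le Cf_Y$, so $\|\mathbf R\|_{op}\le C$. For large $n$,
$$\tr(\mathbf M\mathbf R)=\int\phi_n\dot\gamma\,d\mu_n=T\,v^\top J_nv\ge cT.$$
Let $\mathbf E$ be the spectral projection of $\Gamma$ for the eigenvalues greater than $\eta>0$. Since $\tr\Gamma\le\gamma_Y(0)T$, its rank is at most $CT/\eta$. Splitting $\mathbf R=\mathbf E\mathbf R+(\mathrm{Id}-\mathbf E)\mathbf R$, we obtain
\begin{align*}
cT&\le\|\mathbf M\|_F\|\mathbf E\mathbf R\|_F+\|\Gamma^{1/2}\|_F\,\|[\phi_n]\|_F\,\|\Gamma^{1/2}(\mathrm{Id}-\mathbf E)\mathbf R\|_{op}\\
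&\le C\sqrt{T/\eta}\,\|\mathbf M\|_F+CT\sqrt\eta.
\end{align*}
A small fixed $\eta$ gives $\|\mathbf M\|_F^2\ge cT$. By Lemma \ref{lem:var}, $v^\top K_nv\ge c$, uniformly in $v$. Passing to a subsequence, $K_n$ converges to a positive definite matrix $K$.

\emph{Step 5: asymptotic normality.} For $M\in\N$ put $g_M=g\mathbf 1_{[0,M]}$ and $Q_n^M=Q(\phi_n\mathbf 1_{[0,M]};g_M,g_M)$. Lemma \ref{lem:var} and bilinearity give
\begin{equation}\label{eq:trunc}
T^{-1}\E\big(Q(\phi_n)-Q_n^M\big)^2\le C\big(M^{-1}+e^{-2\alpha M}\big).
\end{equation}
In particular $\operatorname{Var}Q_n^M\ge cT$ for large $M$ and $n$. Write $Q_n^M=\sum_{0\le l\le T}\zeta_{n,l}$, where $\zeta_{n,l}$ collects the terms with $t_i\in[l,l+1)$. This variable is centred and depends only on the increments of $L$ in $[l-2M,l+M+1]$. So the array is $(3M+1)$-dependent. Moreover,
$$\zeta_{n,l}^2\le C_M+C_M\int_{[l-M,\,l+M+1]}Y_{g_M}(x)^4\,\nu_n(dx).$$
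The integral is a combination of identically distributed integrable variables, with non-negative weights of bounded sum. Hence the $\zeta_{n,l}^2$ are uniformly integrable, and Lindeberg's condition holds.

For a centred array with a fixed range of dependence, Lindeberg's condition implies that the standardised row sums converge to $\mathcal N(0,1)$ \cite[Theorem 1.1]{Ja}. By \eqref{eq:trunc} and Step 4, the same is true of the standardised $Q(\phi_n)$. The Cram\'er--Wold device gives $\sqrt T\,\nabla W_n(\theta_0)\to\mathcal N(0,K)$ in distribution. Now \eqref{eq:taylor} and $V_n\to J^{-1}KJ^{-1}$ complete the proof.
\end{proof}

\subsection{Consistent Estimation for Unknown Orders}
Under condition (i) of Theorem \ref{thm:cons}, the informative lags may be arbitrarily rare. The estimator therefore examines every interval of lags on its own scale.

\begin{proof}[Proof of Theorem \ref{thm:cons}]
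If (iii) holds, minimise $\sup_u|\gamma_\theta(u)-\hat\gamma_n(u)|$ over $\Theta$. This gives (ii), since $\theta\mapsto\gamma_\theta$ is continuous and injective. If (i) fails, Lemma \ref{lem:KL} provides two parameters whose Kullback--Leibler divergence is bounded in $n$. They cannot be separated by consistent tests, so (ii) fails.

For bounded gaps we may assume that they are at most $H$, since (i) and (iv) do not depend on $H$. Then (iv) implies (i) by Proposition \ref{prop:sum} and monotone convergence. Conversely, (i) applied to $F_\Pi^r$ gives (iv), because $F_\Pi^{2r}\le C\rho_\Pi^r$. It remains to prove that (i) implies (iii).

Let $J$ range over the dyadic intervals $[k2^{-l},(k+1)2^{-l})$ with integers $k,l\ge0$, and put $c_J=2^{-l}e^{-k2^{-l}}$. Then $\sum_Jc_J^2<\infty$. With suprema over those $J$ for which $\mu_n(J)>0$, define
\begin{align*}
\Delta_n(\gamma)&=\sup_J\frac{c_J}{\sqrt{\mu_n(J)}}\Big|\sum_{|t_i-t_j|\in J}w_iw_j\big(Y(t_i)Y(t_j)-\gamma(t_i-t_j)\big)\Big|,\\
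N_n(F)&=\sup_J\frac{c_J}{\sqrt{\mu_n(J)}}\Big|\int_JF\,d\mu_n\Big|.
\end{align*}
The sum and the weights refer to the $n$-th grid. Lemma \ref{lem:var} with $\phi=\mathbf 1_J$ gives $\E\Delta_n(\gamma_Y)^2\le C\sum_Jc_J^2$.

Let $\mathcal K_k$ be the set of autocovariances \eqref{eq:cov} with $p\le k$, all coefficients of $a$ and $b$ in $[-k,k]$, and all zeros of $a$ in $\{\Re z\le-1/k\}$. We allow $b=0$. These sets are compact in the uniform norm and increase to the set of all CARMA autocovariances. Choose $\hat k_n\in\N$ and $\hat\gamma_n\in\mathcal K_{\hat k_n}$ which minimise $k+\Delta_n(\gamma)$ up to an error of $1$. Since $\Delta_n$ is continuous in the uniform norm, this can be done measurably within countable dense subsets.

Comparison with $\gamma_Y$ shows that $\hat k_n$ and $\Delta_n(\hat\gamma_n)$ are bounded in probability. So is $N_n(\hat\gamma_n-\gamma_Y)\le\Delta_n(\hat\gamma_n)+\Delta_n(\gamma_Y)$. It therefore suffices to show, for each $M\in\N$, that
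$$\sup\big\{\|\gamma-\gamma_Y\|_\infty:\gamma\in\mathcal K_M,\ N_n(\gamma-\gamma_Y)\le M\big\}\to0.$$
Suppose not. By compactness, along a subsequence there are functions $F_n$ with $N_n(F_n)\le M$ which converge uniformly on $[0,\infty)$ to a non-zero $F\in\cE$. If $\inf_J|F|>0$, then $F$ has constant sign on $J$, and letting $n\to\infty$ gives
\begin{equation}\label{eq:bin}
\mu_\infty(J)\le\frac{M^2}{c_J^2\inf_JF^2}.
\end{equation}

Let $\sigma=\sup_{u\ge0}|F(u)|$ and $E_j=\{u\ge0:2^{-j-1}\sigma<|F(u)|\le2^{-j}\sigma\}$ for $j\ge0$. As $F$ decays exponentially, $E_j\subset[0,C(j+1)]$. As $F$ is Lipschitz, there is an integer $l_0\ge0$, independent of $j$, such that $|F|\ge2^{-j-2}\sigma$ on every dyadic interval of length $2^{-j-l_0}$ that meets $E_j$. There are at most $C(j+1)2^j$ such intervals, and each has $c_J\ge ce^{-Cj}$. So \eqref{eq:bin} gives $\mu_\infty(E_j)\le Ce^{Cj}$. Hence $\int F^{2k}d\mu_\infty<\infty$ for large $k\in\N$. Since $F^k$ is a non-zero element of $\cE$, this contradicts (i).
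\end{proof}

\section{Illustrative examples}\label{sec4}

\begin{example}[High-frequency grids]
If $T_n\to\infty$ and $h_{\max}\to0$, then $\mu_n/T_n$ converges to twice the Lebesgue measure, so the sequence is aperiodic. Theorem \ref{thm:rate} thus yields the Whittle estimator proposed in \cite{FS}, with no condition on the speed of the mesh or on the number of observations.
\end{example}

\begin{example}[Stationary ergodic sampling]
Let $\Xi$ be a non-empty, simple, stationary and ergodic point process on $\R$, independent of $L$. We observe $Y$ at its non-negative points and move the origin to the first of them. Let $\nu_\Xi$ be the weight measure of $\Xi$. By the ergodic theorem, $\mu_n/T_n$ converges almost surely to the measure $\bar\mu$ given by $\int\phi\,d\bar\mu=\E\Psi_\phi(\nu_\Xi)$, see \eqref{eq:Psi}.

If $\supp\bar\mu$ lies in a comb, then almost surely so do all distances in $\Xi$. By Lemma \ref{lem:KL} and Theorem \ref{thm:id}, $\Xi$ then lies almost surely in finitely many cosets of a lattice. In every other case Theorem \ref{thm:rate}(iii) holds conditionally on almost every realisation of the times. In contrast to \cite{BFS}, which treats a different Whittle-type estimator, the gaps need not be independent or have a density or higher moments, and four moments of $L$ suffice.
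\end{example}

\begin{example}[Two gap lengths]
Let $\beta\in(0,1)$ and $\tau>0$ be irrational and put $t_j=j+\tau\lfloor j\beta\rfloor$. The gaps are $1$ and $1+\tau$, and $\beta=\tau=(\sqrt5-1)/2$ gives the Fibonacci chain. All lags belong to the discrete set $\{t_k,t_k+\tau:k\ge0\}$. A general autocovariance is therefore not identifiable: one may add to $e^{-|u|}$ a small smooth even bump supported between the lags.

By equidistribution of $j\beta$ modulo $1$, we have $t_{j+k}-t_j=t_k$ for a positive proportion of all $j$. So every limit point of $\mu_n/T_n$ has an atom at every $t_k$. If one progression contained infinitely many $t_k$, then by irrationality of $\tau$ the corresponding points $(k,\lfloor k\beta\rfloor)$ would lie on a line of rational slope. This is impossible since $\beta$ is irrational. Hence the grid is aperiodic, and CARMA models of all orders can be estimated at the rate $\sqrt T$.
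\end{example}

\begin{example}[Vanishing jitter]
Let $t_0=0$ and $t_j=j+(-1)^j\eps_j$ for $j\ge1$, where $1/4\ge\eps_j\downarrow0$. With $\eps_0=0$ we have $\rho_\Z(|t_i-t_j|)\le Ce^{-|i-j|}(\eps_i+\eps_j)$, so the grid is not aperiodic. For every comb, $\dist(t_{j+1}-t_j,\Pi)\ge\eps_j$ when $j$ is large. So Theorem \ref{thm:cons}(iv) holds exactly when $\sum_j\eps_j^r=\infty$ for all $r$. Jitter of order $1/\log j$ permits consistent estimation of every model, though not always at the rate $\sqrt T$. Jitter of order $j^{-\kappa}$ leaves some models inseparable, however small $\kappa>0$ is.
\end{example}

\begin{example}[Unbounded gaps]
Bounded gaps are needed for (iv) to imply (i) in Theorem \ref{thm:cons}. Let $F(u)=e^{-u}(2\sin u+\sin\sqrt2u)$. Its positive zeros have positive density, since $F$ changes sign between consecutive extrema of $\sin u$. Comparing moduli in \eqref{eq:class} shows that $Z_d\neq\emptyset$ would put $-1\pm i$ in one class and $-1\pm i\sqrt2$ in one class. This is impossible, so all $Z_d$ are empty. By Szemer\'edi's theorem and Lemma \ref{lem:exp}(b), no comb contains all positive zeros of $F$.

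Now form a grid of pairs of points whose inner distances are positive zeros of $F$, each zero being used infinitely often. Leave a gap of length $j$ after the $j$-th pair. Then (iv) holds, but $\int F^2d\mu_\infty<\infty$.
\end{example}

\section{Conclusion and Outlook}
A vanishing mesh and random sampling are two special cases of one condition, aperiodicity. It is necessary and sufficient for estimating all CARMA models at the rate $\sqrt T$, and under it the trapezoidal Fourier transform on an arbitrary band suffices.

The necessity statements concern all orders simultaneously, and the aliases are constructed with Brownian noise. A particular model of low order, or one with a restricted frequency range, may be identifiable on a periodic grid. We also make no claim that the Whittle estimator is efficient. Finally, our constants come from compactness and from Szemer\'edi's theorem. It would be useful to have explicit bounds on the horizon which a given grid needs in order to resolve a given frequency.

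\end{document}
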